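# Lower Bounds for Bayesian Optimisation with Conservative Gaussian Process Length-Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

When the length-scale of a Gaussian process is unknown, the usual advice is to make it too short. The regret bound of Wang and de Freitas, and its successors, pay for this through a constant $C_2=(\theta^U/\theta^L)^d$ that is exponential in the dimension. We show that the cost is real. With the squared exponential kernel and the shorter length-scale, expected improvement can exceed the optimal regret by a factor of order $\sqrt{C_2}$, up to a polynomial in $d$ and $\theta^U/\theta^L$. This holds for every data-dependent exploration scale above the usual logarithmic level, even with forced uniform exploration. On the same problem, restoring the correct length-scale removes the loss. A second construction shows that bounds without an exponential factor must be essentially linear in the information gain. It also gives an exponential loss for the Matérn kernel.

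## 1 Introduction

Bayesian optimisation needs a kernel length-scale, and the right one is seldom known. The standard remedy rests on a lemma of Bull [3]. A function that is smooth at length-scale $\theta^U$ remains smooth at any shorter length-scale $\theta^L$, and its squared norm grows by at most $C_2=(\theta^U/\theta^L)^d$. Wang and de Freitas [15] used this to bound the regret of expected improvement (EI) with noisy observations and arbitrary length-scales in $[\theta^L,\theta^U]$. They also proposed an algorithm that shortens the length-scale as it runs.

The same factor appears in the later methods of [2, 18] and in the error bounds of [4]. In this literature an under-estimated length-scale is treated as well specified [5, 18], and its recognised drawback is over-exploration. Maximum likelihood has recently been analysed for objectives drawn from the prior, with constants that depend on the dimension [13].

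Existing lower bounds do not say whether $C_2$ is needed. Those of [9, 10] concern a known kernel. Those of [14, 16] show that GP-UCB over-explores under particular large confidence widths. Closest in spirit are Hamidi and Bayati [6], who trap uninflated linear Thompson sampling with a mismatched prior, and Lattimore [8], who biases kernel regression with an adaptive design.

Here we show that a short length-scale can make the model *over-confident* by almost the full factor $\sqrt{C_2}$, and that this factor passes to the regret. Enlarging the exploration scale does not help. To the best of our knowledge, this is the first regret lower bound in terms of $C_2$.

## 2 Bayesian optimisation

We maximise $f$ over a set $\mathcal X\subset\mathbb R^d$ of $n$ points. In round $t$ we choose $x_t\in\mathcal X$ and observe $f(x_t)+\epsilon_t$. The noise variables are independent and standard Gaussian unless stated otherwise.

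### 2.1 Gaussian processes and expected improvement

We use the two kernels of [15] in their isotropic form, $k^\theta(x,y)=\Psi(|x-y|^2/\theta^2)$, with
$$\Psi_{\rm SE}(v)=e^{-v/2},\qquad \Psi_{\text{Matérn}}(v)=\big(1+\sqrt{5v}+\tfrac53v\big)e^{-\sqrt{5v}}.$$
The model has mean zero and noise variance one. Let $\mu$ and $\sigma$ be its posterior mean and standard deviation before round $t$, and let $\mu^+=\max_{\mathcal X}\mu$. The scaled EI criterion of [15] is
$$\alpha(x)=\nu_t\sigma(x)\,\tau\!\left(\frac{\mu(x)-\mu^+}{\nu_t\sigma(x)}\right),\qquad \tau(u)=u\Phi(u)+\phi(u),$$
where $\Phi$ and $\phi$ are the standard normal distribution and density functions.

### 2.2 The algorithms covered by the theory

Fix a horizon $T$, length-scales $\theta^U=\kappa\theta^L$ with $\kappa>1$, and a sufficiently large absolute constant $C_0$. We call an algorithm **conservative** if, in each round $t>\sqrt T$, it does one of the following:

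- it maximises EI with length-scale $\theta^L$ and some scale $\nu_t\ge\sqrt{C_0\log t}$;
- it evaluates a point that has the fewest evaluations so far.

The earlier rounds are unrestricted. All choices may be randomised, and may depend on the data, the domain, the horizon and both length-scales.

The constant sequence $\theta_t=\theta^L$ is allowed by Theorem 1 of [15]. Algorithm 1 of that paper is also conservative for large $T$, whichever estimator it uses. Indeed, with the suggested threshold $t_\sigma=1$, its over-confidence test succeeds in every round after the first. It therefore reaches $\theta^L$ in $O(1+\log\kappa)$ rounds, and its scale is at least a constant times $\log t$.

A small calculation shows that short length-scales are not automatically cautious. Interpolate the constant $1$ from the corners of $[-1,1]^d$ with the SE kernel. The prediction at the centre is $(e^{1/(2\theta^2)}/\cosh\theta^{-2})^d$. It tends to $1$ as $\theta\to\infty$, but exceeds $1.13^d$ at $\theta^2=2$, although the posterior standard deviation is at most $1$.

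## 3 Theoretical analysis

We recall the necessary background and then state the results. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Background: Regret

The cumulative regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$. For $|f|\le1$ and $T\ge n$, a bandit algorithm that ignores the kernel achieves $\mathbb ER_T=O(\sqrt{nT})$ [1]. This is our benchmark.

### 3.2 Background: Information gain

The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+K_T)$, where $K_T$ is the kernel matrix of $T$ inputs [11]. At every length-scale, $\gamma_T\le\frac n2\log(1+T)$. Lower bounds in terms of $n$ therefore give lower bounds in terms of $\gamma_T$.

### 3.3 Background: Reproducing kernel Hilbert spaces

Write $\|\cdot\|_\theta$ for the RKHS norm of $k^\theta$, and $\|\cdot\|_U$ for $\|\cdot\|_{\theta^U}$. Restriction to a subset does not increase these norms. Lemma 4 of [3] gives
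$$\|f\|_\theta^2\le C_2\|f\|_U^2\quad\text{for }\theta^L\le\theta\le\theta^U,\qquad C_2=\kappa^d.\tag{1}$$

For $\|f\|_U\le1$, the bound stated in [15] is $O(\beta_T\sqrt{\gamma_TT})$, where $\beta_T$ is of order $C_2+\gamma_T$ up to logarithms. The last step of its proof yields $\sqrt{\beta_T}$ in place of $\beta_T$. We compare with this stronger form,
$$\big(\sqrt{C_2}+\sqrt{\gamma_T}\big)\sqrt{\gamma_TT}.\tag{2}$$

### 3.4 Main result

Say that an $n$-point domain **has price $A$** at horizon $T\ge n$ if both of the following hold.

**(a)** Every conservative algorithm has $\mathbb ER_T\ge A\sqrt{nT}$ on some objective with $\|f\|_U\le1$.

**(b)** There are an objective with $\|f\|_U\le1$ and a conservative algorithm for which $R_T\ge A\sqrt{nT}$, whereas the same algorithm with $\theta^U$ in place of $\theta^L$ has $R_T\le CA^{-1}\sqrt{nT}\log^2T$. Each inequality holds with probability at least $1-1/T$.

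Part (b) identifies the length-scale as the cause of the loss.

**Theorem 1.** *Consider the SE kernel. Let $d\ge400$, $\kappa>1$ and $\theta^U=1/d$. Whenever $\log T\ge(\kappa d)^C$, there is a finite subset of the unit sphere in $\mathbb R^d$, of size independent of $T$, with price*
$$A=\frac{c\,\sqrt{C_2}}{\kappa^{3/2}d^2}.$$

Fix any $\kappa>1$ and let $d$ grow. The theorem shows that (2) cannot be improved to $C_2^{\,a}\sqrt{\gamma_TT}\,\mathrm{poly}(d,\log T)$ with $a<1/2$.

One might instead trade $C_2$ for a higher power of $\gamma_T$. The next result limits that trade.

**Theorem 2.** *For either kernel and every $\varepsilon>0$, there is a $\kappa$ with the following property. For all large $n$ there are a dimension $d=O_\varepsilon(\log n)$ and a length-scale $\theta^L$ such that, whenever $\log T\ge(\log n)^C$, some $n$-point subset of the unit sphere has price*
$$A=n^{1/2-\varepsilon}\ \ \text{(SE)},\qquad A=n^{1-1/\sqrt2-\varepsilon}\ \ \text{(Matérn)}.$$

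Thus a bound $e^{o(d)}\gamma_T^{\,a}\sqrt T\,\mathrm{polylog}\,T$ that holds for every fixed $\kappa$ needs $a\ge1$ for the SE kernel, and $a>0.79$ for the Matérn kernel.

Standard arguments give the following counterpart. Put $\Lambda=2\log(2nT^2)$.

**Proposition 1.** *Let $H=\min\{C_2,n\}$ for the SE kernel and $H=C_2$ for the Matérn kernel. Let $\|f\|_U\le1$, and run EI with any length-scales in $[\theta^L,\theta^U]$ and constant scale $\nu$. Then*
$$R_T\le2\big(6+\sqrt{\log T}\big)\,\nu\sqrt{nT}$$
*holds for $\nu=\sqrt H$ if the noise is identically zero. With noise, it holds with probability at least $1-1/T$ for $\nu=\sqrt H+\sqrt{n\Lambda}$.*

For the SE kernel, the mismatch alone therefore costs at most $\sqrt{\min\{C_2,n\}}$. Theorems 1 and 2 attain the exponents of the two branches. The additional term $\sqrt{n\Lambda}$ comes from adaptively collected noise, and is present in this upper bound even when $\kappa=1$.

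Both theorems also hold for GP-UCB, since they use EI only through Lemma 6. They extend to all scales $\nu_t\ge1$, including ordinary EI, with a factor $\sqrt{C_0\log T}$ lost in the lower bounds. To see this, divide the objective, the noise and the scale by that factor. The trajectory is unchanged, and the noise remains $1$-sub-Gaussian as required in [15].

We now sketch the proof of Theorem 1. On the sphere, the squared norm of a constant function grows by about $\kappa^{d-1}$ when the length-scale is shortened. By symmetry and analyticity, only $O(\kappa^2d^2)$ derivatives at the pole are needed to account for this norm, so one of them carries a large share. We isolate that derivative with a finite design. The model then mispredicts the constant at the pole by about $A$ standard deviations.

A slight tilt makes the pole the optimum, with a gap of order $A\sqrt{n/T}$. A change of measure shows that any competitive algorithm must sample the design enough to create the bias. From then on, the pole has a low posterior mean. It can be selected only while its variance is competitive, which allows just $O(T/n)$ evaluations.

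## 4 Conclusion

Shortening the length-scale preserves membership of the RKHS, but it can bias the posterior by nearly as much as (1) permits. Inflating the posterior standard deviation does not recover the resulting regret.

Our domains are finite and depend on the horizon, and we have not optimised the constants. The kernel amplitude and the model's noise variance are fixed. We make no claim about likelihood-based rules that stay away from $\theta^L$, and we have not determined the exact dependence on $C_2$ for the Matérn kernel.

## A Proofs

### A.1 Concentration

Before a given round, let $N_x$ be the number of evaluations of $x$ and let $Z_x$ be the sum of their noise terms. Let $K$ be the kernel matrix on $\mathcal X$, and put $N=\operatorname{diag}(N_x)$. We write $\|g\|_K^2=g^\top K^{-1}g$, and $1_x$ for the indicator of $x$. The posterior covariance and mean are
$$\Sigma=(K^{-1}+N)^{-1},\qquad \mu=f-\Sigma K^{-1}f+\Sigma Z.\tag{3}$$

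**Lemma 1.** *With probability at least $1-1/T$, we have $|Z_x|\le\sqrt{\Lambda N_x}$ for all $x$ and all rounds up to $T$.*

*Proof.* The process $\exp(aZ_x-a^2N_x/2)$ is a nonnegative supermartingale. Apply Ville's inequality with $a=\pm\sqrt{\Lambda/j}$. A violation at $x$ with $N_x=j$ then has probability at most $2e^{-\Lambda/2}$. Sum over $x$ and $1\le j\le T$. ∎

**Lemma 2.** *For all vectors $u$ and $g\ne0$,*
$$|(\Sigma K^{-1}g)_x|\le\|g\|_K\,\sigma(x),\qquad\sum_yN_y\Sigma_{xy}^2\le\sigma^2(x),\tag{4}$$
$$\frac{g_x^2}{\|g\|_K^2+g^\top Ng}\le\sigma^2(x)\le\frac1{1+N_x},\qquad u^\top\Sigma u\le\min\Big\{u^\top Ku,\sum_{y:u_y\ne0}\frac{u_y^2}{N_y}\Big\}.\tag{5}$$

*Proof.* For (4), use $\Sigma K^{-1}\Sigma+\Sigma N\Sigma=\Sigma$ and Cauchy–Schwarz. For (5), use $u^\top\Sigma u=\sup_g(u^\top g)^2/(\|g\|_K^2+g^\top Ng)$ and $|g_x|\le\|g\|_K$. ∎

### A.2 Supporting lemmas

Let $\mathcal H$ be the RKHS of $k=k^{\theta^L}$ on the unit sphere, with norm $\|\cdot\|$. We identify functionals with their representers, and write $k_x=k(x,\cdot)$. Put $b=(\theta^L)^{-2}$, and assume $b\ge1$.

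The spherical average $m_\theta$ of $k^\theta(x,\cdot)$ does not depend on $x$. Hence the constant function $m_\theta$ represents averaging, and $\|1\|_\theta^2=1/m_\theta$. In particular, $\|1\|\le e^{Cb}$.

Call vectors $e_i$ *$\delta$-independent* if $\|\sum c_ie_i\|\ge\delta|c|$ for all $c$. We use the following standard perturbation fact.

**(P)** If also $\sum\|e_i'-e_i\|^2\le\eta^2\le\delta^2/4$, then the $e'_i$ are $\delta/2$-independent, and the projections onto the two spans differ in norm by at most $C\eta/\delta$.

**A stencil.** Let $p_1,\dots,p_{200}\in\mathbb R^{199}$ be the unit vertices of a centred regular simplex. In $V=\mathbb R^{399}$, take the points $(1,p_i,0)$ with weight $1/100$ and the points $(2,0,p_i)$ with weight $-1/200$. Denote these $400$ points and weights by $\xi_j$ and $w_j^0$. The points are affinely independent, and
$$\sum w_j^0=1,\qquad\sum w_j^0\xi_j=0,\qquad|w^0|^2=0.025.$$
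The matrix $W=-\sum w_j^0\xi_j\xi_j^\top$ has trace one.

Let the pole $o$ be the last coordinate vector, and identify $V$ with the first $399$ coordinates. Use the chart $x(\xi)=(\xi,\sqrt{1-|\xi|^2})$. Then
$$k_{x(\xi)}=k_o+\partial_\xi+\tfrac12\partial^2_{\xi\xi}+O(b^2|\xi|^{9/4}),\tag{6}$$
where $\partial_\xi$ and $\partial^2_{\xi\xi}$ represent derivatives at $o$ in this chart. This follows from the spectral representation, because the one-dimensional spectral laws (Gaussian, and Student with five degrees of freedom) have finite moments of order $9/2$.

Let $J_0$ be the span of $k_o,\partial_1,\dots,\partial_{399}$. These vectors are orthogonal and have norm at least one. Put
$$\chi=-\tfrac12\sum_jw_j^0\,\partial^2_{\xi_j\xi_j}.$$
Thus $\langle g,\chi\rangle=\frac12\operatorname{tr}(W\nabla^2g)$, where $\nabla^2g$ is the Hessian at $o$ in the chart. Also $\|\chi\|\le Cb$.

For a finite subset $S$ of the sphere, let $P$ be the projection onto $J=J_0+\operatorname{span}\{k_y:y\in S\}$. Define
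$$\beta_0=\langle1-P1,\chi\rangle,\qquad\lambda_0=\|\chi-P\chi\|,\qquad A(S)=\frac{|\beta_0|}{\lambda_0\|1\|_U}.$$
Here $A(S)$ is the error, in posterior standard deviations, made in predicting $\chi$ for a constant of unit $U$-norm.

We call $S$ *$B$-regular* if the following hold:

- $B\ge\max\{b,\kappa d\}$, $|S|\le e^B$ and $|\beta_0|\ge e^{-B}$;
- each $k_y$ with $y\in S$ is at distance at least $e^{-B}$ from the span of $J_0$ and the other $k_{y'}$, $y'\in S$.

**Lemma 3.** *In the setting of Theorem 1, there is a $Cb^3$-regular set with $A(S)\ge c\,\kappa^{(d-3)/2}d^{-2}$.*

*Proof.* Here $b=\kappa^2d^2$ and $k(x,y)=e^{b(x\cdot y-1)}$. Write points as $(\sqrt{1-z^2}\,\omega,z)$. Below, $\omega$ and $\omega'$ are independent and uniform on the unit sphere of $\mathbb R^{d-1}$.

*Step 1: the norm of a constant.* Put $s=(d-1)/2$. Under the uniform measure, $u=1-z$ has density proportional to $u^{s-1}(1-u/2)^{s-1}$. Hence
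$$m_\theta=c_d\,\theta^{2s}\,\mathbb E\,(1-\theta^2G/2)_+^{s-1},\qquad G\sim\mathrm{Gamma}(s),$$
where $c_d$ depends only on $d$. For $\theta\le1/d$, Bernoulli's inequality puts the expectation in $[7/8,1]$. Therefore
$$\|1\|^2/\|1\|_U^2\ge\tfrac78\kappa^{d-1}.\tag{7}$$
By Chebyshev's inequality, we also have $e^{-2b}\le m_{\theta^L}\le4/d+e^{-b/2}\le1/4$.

*Step 2: averages over latitudes.* For an even function $Q$, let $a^Q(z)$ represent $g\mapsto\mathbb E[Q(\omega)g(\sqrt{1-z^2}\,\omega,z)]$. Write $a(z)$ when $Q=1$. Expanding the kernel gives
$$\langle a^Q(z),a^Q(z')\rangle=e^{b(zz'-1)}\sum_{i\ge0}\frac{b^{2i}(1-z^2)^i(1-z'^2)^i}{(2i)!}\,\mathbb E\big[Q(\omega)Q(\omega')(\omega\cdot\omega')^{2i}\big].$$
The last expectation is at most $\mathbb EQ^2\cdot\mathbb E(\omega\cdot\omega')^{2i}$, and it multiplies a positive semidefinite kernel in $(z,z')$. So for any finite combination $\ell$ of values and derivatives in $z$,
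$$\|\ell a^Q\|^2\le\mathbb EQ^2\,\|\ell a\|^2.\tag{8}$$
The expansion also shows that $a$ extends to an entire vector-valued function with $\|a(z)\|\le e^{b|z|^2}$.

From now on, take $Q(\omega)=\frac{d-1}2\big((d+1)\omega^\top W\omega-1\big)$. The fourth moments of the sphere give $\mathbb E[Q\,\omega\omega^\top]=W$. Hence $\mathbb EQ=1$ and $\mathbb EQ^2\le Cd^2$. A Taylor expansion at the pole now gives
$$a^Q(1)=k_o,\qquad(a^Q)'(1)=-2\chi.\tag{9}$$

*Step 3: one derivative carries a large share.* Let $a_i$ be the Taylor coefficients of $a$ at $1$, and put $E_i=\operatorname{span}\{a_0,\dots,a_i\}$. Cauchy's estimate gives $\|a_i\|\le4^{-i}e^{25b}$. Each $a(z)$ with $z\in[-1,1]$ is therefore within $2^{-p}e^{25b}$ of $E_p$.

The constant function $m_{\theta^L}$ is an average of these vectors. For $p=\lceil40b\rceil$, it follows that $\operatorname{dist}(1,E_p)\le2^{-p}e^{27b}\le1$. Since $\|P_{E_0}1\|=1$ and $\|1\|^2\ge4$, some $j\in\{1,\dots,p\}$ satisfies
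$$\|P_{E_j}1\|^2-\|P_{E_{j-1}}1\|^2\ge\|1\|^2/(2p).\tag{10}$$

The functions $(z-1)^i$ are biorthogonal to the $a_i$. The power series of $k$ gives $\|z^i\|^2\le e^bi!/b^i$, so $\|(z-1)^i\|\le e^{Cb}$ for $i\le p$. Thus $a_0,\dots,a_p$ are $e^{-Cb}$-independent.

*Step 4: from derivatives to latitudes.* We replace derivatives by nearby values, a device that is also central to [17]. Put $z_i=1-i\eta$ for $0\le i<j$, where $\eta=e^{-C'b}$ and $C'$ is large. By the Hermite–Genocchi formula and Cauchy's estimate, the divided differences
$$a[z_0],\ \dots,\ a[z_0,\dots,z_{j-1}],\ a[z_0,z_0,z_1,\dots,z_{j-1}]$$
are within $\eta e^{Cb}$ of $a_0,\dots,a_j$, respectively.

Let $E$ be the span of the $a(z_i)$, and write
$$r=a'(1)-P_Ea'(1)=a'(1)-\sum c_ia(z_i),\qquad P_E1=\sum c_i'a(z_i).$$
By (P) and (10),
$$|\langle1,r\rangle|\ge\|r\|\,\|1\|/\sqrt{3p}.\tag{11}$$
The change of basis between the divided differences and $a(z_0),\dots,a(z_{j-1}),a'(1)$ has norm at most $e^{Cb^2}$ in both directions. Hence $\|r\|\ge e^{-Cb^2}$ and $\sum(|c_i|+|c_i'|)\le e^{Cb^2}$.

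*Step 5: from latitudes to points.* Let $\mathcal L$ be the union of the latitudes $z=z_i$ for $1\le i<j$. Put $\delta=e^{-C''b^2}$ with $C''$ large. As in the classical construction of Fekete points, choose a finite $S\subset\mathcal L$ that maximises
$$\delta^{-2|S|}\det\operatorname{Gram}\big(k_o,\partial_1,\dots,\partial_{399},(k_y)_{y\in S}\big).$$
A maximiser exists. Indeed, by compactness only boundedly many of the successive Gram–Schmidt distances can exceed $\delta/2$, so the objective tends to zero uniformly as $|S|\to\infty$.

Adding a point cannot increase the objective, so $\operatorname{dist}(k_y,J)\le\delta$ for all $y\in\mathcal L$. Removing a point cannot increase it either, so every leave-one-out distance is at least $\delta$. Since $\|k_x-k_y\|\le\sqrt b\,|x-y|$, a packing bound gives $|S|\le(3\sqrt b/\delta)^d$.

Each $a^Q(z_i)$ is within $Cd\delta$ of $J$. By (8) and (9),
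$$2\lambda_0\le Cd\|r\|+Cd\delta\sum|c_i|\le Cd\|r\|.$$

The function $e=1-P_E1$ depends only on $z$. It vanishes on $\mathcal L\cup\{o\}$ and has zero gradient at $o$, so $e\perp J$. It follows that $\|(1-P1)-e\|\le\delta\sum|c_i'|$. Since $\mathbb EQ=1$,
$$-2\langle e,\chi\rangle=\langle e,a'(1)\rangle=\langle1,r\rangle.$$
For large $C''$ we obtain $|\beta_0|\ge|\langle1,r\rangle|/4$. This proves regularity. Combining the bounds on $\beta_0$ and $\lambda_0$ with (7) and (11) gives
$$A(S)\ge\frac{c\,\kappa^{(d-1)/2}}{d\sqrt p}\ge c\,\kappa^{(d-3)/2}d^{-2}.\qquad∎$$

**Lemma 4.** *Put $s=1$ for the SE kernel and $s=1/2$ for the Matérn kernel. For every $\varepsilon>0$ there is a $\kappa$ such that, for all large $m$ and a suitable $\theta^L$, there is an $O_\varepsilon(\log^2m)$-regular set of $m$ points in dimension $O_\varepsilon(\log m)$ with $A(S)\ge m^{1-2^{-s}-\varepsilon}$.*

*Proof.* Fix $z,\eta\in(0,1)$ so that $\zeta=((1+z)(1-\eta))^{-s}$ is less than both $1$ and $2^{-s}+\varepsilon/3$. Note that $\zeta>1/2$.

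Take $d=400+\lceil4\eta^{-2}\log m\rceil$. Hoeffding's inequality for random sign vectors gives $m$ unit vectors $u_i$, orthogonal to $V$ and $o$, with pairwise inner products at most $\eta$. Put $S=\{\sqrt{1-z^2}\,u_i+zo\}$. Choose $b$ so that
$$m\,\Psi\big(2b(1-z^2)(1-\eta)\big)=1/4.$$

Since $-\log\Psi(v)$ is asymptotic to a multiple of $v^s$, we have $b=O_\varepsilon(\log^2m)$ and
$$\rho:=\Psi(2b(1-z))=m^{-\zeta+o(1)}.$$
Half of the sphere lies within distance $\sqrt2$ of $o$. Thus $\|1\|_U^{-2}\ge\frac12\Psi(2b/\kappa^2)\ge m^{-\varepsilon/3}$ for a large fixed $\kappa$.

The matrix $\Gamma=K_S-\rho^2\mathbf 1\mathbf 1^\top$ has spectrum in $[1/2,3/2]$, because $\|K_S-I\|\le1/4$ and $m\rho^2\to0$. The vectors $\partial_i$ in $J_0$ are orthogonal to $1$, $k_o$ and every $k_y$ with $y\in S$. Hence the leave-one-out distances are at least $1/\sqrt2$, and
$$P1=\Big(1-\rho\sum c_y\Big)k_o+\sum c_yk_y,\qquad(c_y)=(1-\rho)\Gamma^{-1}\mathbf 1,\qquad\sum c_y\ge m/2.$$

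Put $\rho'=\Psi'(2b(1-z))/\Psi'(0)$. For both kernels, $0<\rho'\le\rho$. Differentiating in the chart gives $\langle k_o,\chi\rangle=b\Psi'(0)$ and $\langle k_y,\chi\rangle=b\Psi'(0)z\rho'$. Since $\langle1,\chi\rangle=0$,
$$|\beta_0|=b|\Psi'(0)|\,\Big|1-(\rho-z\rho')\sum c_y\Big|\ge c\,b(1-z)m\rho$$
for large $m$. As $\lambda_0\le Cb$, the result follows. ∎

**Lemma 5.** *Let $\log M\ge(b\kappa d)^C$. For every $g\in\mathcal H$ with $\|g\|\le M^{0.26}$, there is a $\tilde g$ with $\|\tilde g\|_U\le M^{0.27}$ and $\sup|g-\tilde g|\le1/M$.*

*Proof.* For the Matérn kernel, the spectral density is proportional to $b^{5/2}(5b+|\omega|^2)^{-(5+d)/2}$, with a constant that does not depend on $b$. Thus $k\preceq\kappa^5k^{\theta^U}$, and we can take $\tilde g=g$.

For the SE kernel, split $k=e^{-b}\sum_ib^i(x\cdot y)^i/i!$ into the terms with $i<D$ and the rest, where $D=\lfloor0.01\log M/\log(2\kappa)\rfloor$. The first kernel is dominated by $\kappa^{2D}k^{\theta^U}$. The second has diagonal at most $(eb/D)^D$. The corresponding decomposition of $g$ gives
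$$\|\tilde g\|_U\le\kappa^D\|g\|,\qquad\sup|g-\tilde g|\le(eb/D)^{D/2}\|g\|.$$
The hypothesis ensures $D\ge eb(2\kappa)^{500}$, so $(eb/D)^{D/2}\le M^{-2}$. ∎

We apply Lemma 5 to vectors on $\mathcal X$ through their minimum-norm interpolants.

### A.3 Properties of expected improvement

Part (ii) of the next lemma is Lemma 10 of [15].

**Lemma 6.** *(i) If $\sigma(y)\ge\sigma(x)$ and $\mu(y)+\frac12\nu_t\sigma(y)>\mu(x)+\frac12\nu_t\sigma(x)$, then $\alpha(y)>\alpha(x)$.*

*(ii) A maximiser $x$ of $\alpha$ in round $t$ satisfies $\mu^+-\mu(x)\le\nu_t\sigma(x)\sqrt{\log t}$.*

*Proof.* Put $u=(\mu(x)-\mu^+)/(\nu_t\sigma(x))\le0$. EI is convex in $(\mu,\nu_t\sigma)$, with gradient $(\Phi(u),\phi(u))$ at the values for $x$. Since $\phi(u)\ge\Phi(u)/2$, (i) follows.

For (ii), let $x^+$ maximise $\mu$. Then $\sigma(x^+)\phi(0)\le\sigma(x)\tau(u)\le\phi(u)$. Taking $g=k(x^+,\cdot)$ in (5) gives $\sigma^2(x^+)\ge1/t$, so $u^2\le\log t$. ∎

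*Proof of Proposition 1.* Vybíral [12] proved that $G\circ G\succeq\mathbf 1\mathbf 1^\top/n$ for every real $n\times n$ correlation matrix $G$, where $\circ$ is the entrywise product. For the SE kernel, $K^\theta=K^{\theta^U}\circ G\circ G$ for such a matrix $G$. Hence $K^\theta\succeq K^{\theta^U}/n$. Together with (1), this gives $\|f\|_K\le\sqrt H$.

By (3), (4) and Lemma 1, we have $|\mu-f|\le\nu\sigma$ in both cases of the proposition. Let $x^*$ maximise $f$. If $f(x^*)>\mu^+$, then
$$\nu\sigma(x^*)\tau(-1)\le\alpha(x^*)\le\alpha(x_t)\le\nu\sigma(x_t)\tau(0).$$
Since $\tau(0)/\tau(-1)<5$, we have $f(x^*)-\mu^+\le5\nu\sigma(x_t)$ in any case. By Lemma 6(ii), the regret in round $t$ is at most $(6+\sqrt{\log t})\nu\sigma(x_t)$. Finally, (5) gives $\sum_t\sigma(x_t)\le2\sqrt{nT}$. ∎

### A.4 Proof of the main result

Theorems 1 and 2 follow from Lemmas 3 and 4 and the next proposition. For Theorem 2, apply Lemma 4 with $\varepsilon/2$ and $m=n-401$.

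**Proposition 2.** *Let $S$ be $B$-regular and let $\log T\ge B^C$. Then some subset of the sphere with $n=|S|+401$ points has price $cA(S)$ at horizon $T$.*

*Proof.* Write $A=A(S)$ and $M=3T/n$. The notation $O_*$ hides factors $e^{CB}$. By taking the exponent in the hypothesis large, we may assume that each such factor is at most $M^{0.001}$, and that each $o(1)$ below is smaller than any required absolute constant. The quantities $n$, $A$, $C_2$, $\lambda_0$ and $1/\lambda_0\le\|1\|/|\beta_0|$ are all $O_*(1)$.

**Step 1: the domain.** Define $h$ by $h^2\lambda_0=1/(200\sqrt M)$. Let the *core* consist of $o$ and the $400$ points $x(h\xi_j)$. Let $\mathcal X$ be the union of the core and $S$, and put $Y=\mathcal X\setminus\{o\}$.

By regularity, the basis $k_o,\partial_1,\dots,\partial_{399},(k_y)_{y\in S}$ of $J$ is $e^{-CB}$-independent. Invert the fixed matrix with rows $(1,\xi_j)$ in (6). This shows that the span of the $k_{x(h\xi_j)}$ has a basis of the form $k_o+O_*(h^2)$, $h\partial_i+O_*(h^2)$. Let $P_Y$ be the projection onto $\operatorname{span}\{k_y:y\in Y\}$. By (P),
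$$\|P_Y-P\|=O_*(h),\qquad\|K_Y^{-1}\|=O_*(h^{-2}).$$

Write $P_Yk_o=\sum_{y\in Y}w_yk_y$, $v=1_o-w$ and $\lambda=\|k_o-P_Yk_o\|$. Extend $w^0$ by zero on $S$. By (6),
$$k_o-\sum_jw_j^0k_{x(h\xi_j)}=h^2\chi+O_*(h^{9/4}).$$
Applying $P_Y$ and $I-P_Y$ to this identity gives
$$|w-w^0|=O_*(h),\qquad\lambda=h^2\lambda_0(1+o(1)),\qquad v^\top\mathbf 1=h^2\beta_0(1+o(1)).$$
In particular, $|w|\le0.16$ and $\lambda\le0.01/\sqrt M$, and $|v_x|\ge1/400$ on the core.

Padding $K_Y^{-1}$ with zeros, the block inversion formula reads
$$K^{-1}=\lambda^{-2}vv^\top+K_Y^{-1}.\tag{12}$$
Consequently,
$$\|K_Y^{-1}\|\le M^{0.51},\qquad\|1_y\|_K^2\le M^{0.51}\quad(y\in S).\tag{13}$$

**Step 2: the objective.** Define $g_0$ to be $-2$ on $S$, and $-2$ times the first coordinate of $\xi_j$ at $x(h\xi_j)$. Choose $g_0(o)$ so that $v^\top g_0=0$. Since $\sum w_j^0\xi_j=0$, we have $g_0(o)=O_*(h)$. By (12), $\|g_0\|_K\le M^{0.26}$. Using Lemma 5, set
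$$\Delta=\frac A{5000\sqrt M},\qquad f=\frac{\operatorname{sign}\beta_0}{2\|1\|_U}+\Delta\tilde g_0,\qquad\beta=v^\top f.$$
Then $\|f\|_U\le3/4$, and $\|f\|_K=O_*(1)$ by (1). Moreover,
$$\Delta\le f(o)-f(y)\le5\Delta\quad(y\in Y),\qquad10\Delta\le\beta\le15\Delta\le M^{-0.49}.\tag{14}$$

**Step 3: the design must be sampled.** We use a change of measure in the manner of [7]. Put $t_0=\lceil M^{0.9}\rceil$, so that $t_0\ge\sqrt T$. Consider the following family of at most $n^2$ vectors:

- the vector $1_y$, for each $y\in S$;
- for each pair of core points, a vector $g$ supported on that pair with $v^\top g=0$ and $\max g=\max|g|=1$.

Each has $\|g\|_K\le M^{0.26}$ by (12) and (13). Hence $f_g=f+M^{-0.3}\tilde g$ satisfies $\|f_g\|_U\le1$. Let $E_g$ be the event that every point in the support of $g$ is evaluated fewer than $M^{0.6}$ times in the first $t_0$ rounds.

On $E_g$ we have $D_g:=\sum_{t\le t_0}(f_g-f)(x_t)^2\le3$. Let $L_g$ be the likelihood ratio of $f$ to $f_g$ for these rounds. Under $f_g$, the variable $L_g^2e^{-D_g}$ is the final value of an exponential martingale, so it has mean one. Cauchy–Schwarz gives
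$$\mathbb P_f(E_g)^2\le e^3\,\mathbb P_{f_g}(E_g).$$

Under $f_g$, each point outside the support of $g$ has regret at least $M^{-0.3}/2$. If $\mathbb P_f(E_g)\ge1/(4n^2)$ for some $g$, then
$$\mathbb E_{f_g}R_T\ge cn^{-4}M^{0.6}\ge A\sqrt{nT},$$
and (a) holds for this algorithm.

Otherwise, the following event has $\mathbb P_f$-probability at least $3/4$.

**(E)** After $t_0$ rounds, every point has at least $M^{0.6}$ evaluations, with the possible exception of one core point.

In Steps 4 and 5 the objective is $f$, and we assume (E) and the event of Lemma 1.

**Step 4: the posterior.** Consider a round $t>t_0$. By (5), a non-exceptional point has $\sigma(x)\le M^{-0.3}$. An exceptional point satisfies $v_x1_x=v-\sum_{y\ne x}v_y1_y$, so (5) gives $|v_x|\sigma(x)\le\lambda+|v|M^{-0.3}$. Hence $\|\Sigma\|\le CnM^{-0.6}$.

By (12), $K^{-1}f=\beta K^{-1}1_o+K_Y^{-1}f$. Since $\Sigma K^{-1}=I-\Sigma N$, equation (3) becomes
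$$\mu=f-\beta1_o+\beta N_o\Sigma1_o-\Sigma K_Y^{-1}f+\Sigma Z.$$
We bound the last two terms at a point $x$.

- By (13), $|(\Sigma K_Y^{-1}f)_x|\le\sigma(x)\|\Sigma\|^{1/2}\|K_Y^{-1}\|^{1/2}\|f\|_K\le\sigma(x)$.
- By (4), the noise from the core contributes at most $\sqrt{401\Lambda}\,\sigma(x)$.
- Let $\bar\epsilon$ equal $Z_y/N_y$ on $S$ and zero elsewhere. The noise from $S$ contributes $\Sigma N\bar\epsilon=\bar\epsilon-\Sigma K^{-1}\bar\epsilon$. By (13), $\|\bar\epsilon\|_K\le nM^{0.255-0.3}\sqrt\Lambda\le\sqrt\Lambda$. For $x\in S$, (5) and (13) give $\sigma^2(x)\ge1/(2N_x)$. This contribution is therefore at most $3\sqrt\Lambda\,\sigma(x)$.

Altogether,
$$\big|\mu(x)-f(x)+\beta1_o(x)-\beta N_o\Sigma_{xo}\big|\le C\sqrt\Lambda\,\sigma(x).\tag{15}$$

**Step 5: the trap.** Put $N_{\min}=\min_{y\in Y}N_y$. We claim that throughout the run,
$$N_o\le2N_{\min}+t_0.\tag{16}$$
This is clear for the first $t_0$ rounds. The right side is a nondecreasing integer, so it suffices to show that $o$ is not selected when equality holds. In that case $N_o\le2T/(n-1)+t_0\le M$. Also, $o$ is not a least-evaluated point, so only an EI round could select it.

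Choose $y\in Y$ with $N_y=N_{\min}$. Apply (5) with $g=1_y+w_y1_o$, which satisfies $v^\top g=0$. This gives
$$\sigma^{-2}(y)\le N_y+w_y^2N_o+M^{0.51}\le0.64N_o.$$
Hence $\sigma(y)\ge1.25\,\sigma(o)$. By (14) and (15),
$$\mu(o)-\mu(y)\le-\beta/2+\beta N_o\,\sigma(o)\big(\sigma(o)+\sigma(y)\big)+C\sqrt\Lambda\,\sigma(y).$$

If $N_o\le\beta^{-2}$, the middle term is at most $2\sigma(y)$, because $\sigma(o)\le N_o^{-1/2}$.

If $N_o>\beta^{-2}\ge M^{0.98}$, then $N_{\min}=(N_o-t_0)/2\ge N_o/2.25$. Using $1_o=v+w$ and (5), we obtain
$$\sigma(y)\le\frac{1.5}{\sqrt{N_o}},\qquad\sigma(o)\le\lambda+\frac{1.5|w|}{\sqrt{N_o}}\le\frac{0.25}{\sqrt{N_o}}.$$
The middle term is then at most $7\beta/16$.

In both cases $\mu(o)-\mu(y)\le C\sqrt\Lambda\,\sigma(y)$, while $\sigma(y)-\sigma(o)\ge\sigma(y)/5$. Since $t>\sqrt T$, we have $\Lambda\le C\log t$. For $C_0$ large, Lemma 6(i) gives $\alpha(y)>\alpha(o)$. This proves (16).

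The optimum is therefore evaluated at most $M$ times, and
$$R_T\ge(T-M)\Delta\ge cA\sqrt{nT}.$$
The two assumed events hold together with probability at least $1/2$. This proves (a).

**Step 6: the correct length-scale.** Consider the algorithm that makes $N_*=\lceil C\Delta^{-2}\log^2T\rceil$ sweeps through $\mathcal X$, stopping at the horizon if necessary, and then runs EI with $\nu_t^2=C_0\log t$.

With $\theta^L$, this algorithm is conservative, and (E) holds surely. Step 5 gives the lower bound in (b) with probability at least $1-1/T$.

With $\theta^U$, consider the deterministic design that makes the same sweeps and then evaluates only $o$. For this design, (4) shows that $(\Sigma Z)_x$ is Gaussian with variance at most $\sigma^2(x)$. By a union bound, with probability at least $1-1/T$,
$$|\mu(x)-f(x)|\le(1+\sqrt\Lambda)/\sqrt{N_*}\le\Delta/4$$
for all $x$ and all rounds after the sweeps. On this event, every $y\in Y$ satisfies
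$$\mu^+-\mu(y)\ge\Delta/2>\nu_t\sigma(y)\sqrt{\log t}.$$
By Lemma 6(ii) and induction, EI follows this design. Its regret is at most
$$5\Delta nN_*\le CA^{-1}\sqrt{nT}\log^2T.$$
This proves (b). ∎
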